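# Stable Recovery from the Restricted Isometry Property without Decomposing the Tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Candès states that $\ell_1$ minimization stably recovers nearly sparse signals when the sensing matrix has isometry constant $\delta_{2s}<\sqrt2-1$. The usual proofs break the tail of the error into many sparse pieces. This note gives a shorter proof, which compares the error with a single $2s$-sparse vector. The proof is self-contained, yields smaller constants than the original, and at no extra cost covers the sharp range $\delta_{2s}<1/\sqrt2$ of Cai and Zhang.

**Résumé**

Nous donnons une preuve courte du théorème de reconstruction stable de Candès, en comparant l'erreur à un seul vecteur parcimonieux au lieu de la décomposer. L'argument améliore les constantes initiales et s'applique sous la condition optimale $\delta_{2s}<1/\sqrt2$ de Cai et Zhang.

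## 1. Introduction

Let $\Phi$ be a real $m\times n$ matrix, typically with $m<n$, and consider the task of finding $x\in\mathbb R^n$ from the data $y=\Phi x$. When most entries of $x$ are zero or small, the standard method is to solve

$$\min_{\tilde x\in\mathbb R^n}\|\tilde x\|_1\qquad\text{subject to}\qquad\Phi\tilde x=y.\tag{1}$$

Its success can be guaranteed through the following notion of Candès and Tao [7].

**Definition 1.1** *Call a vector $k$-sparse when no more than $k$ of its entries are nonzero. The isometry constant $\delta_k$ is the least $\delta\ge0$ for which*

$$\big|\,\|u\|_2^2-\|\Phi u\|_2^2\,\big|\le\delta\,\|u\|_2^2\qquad\text{for every $k$-sparse }u.\tag{2}$$

Fix an integer $1\le s\le n$, and let $x_s$ keep the $s$ largest entries of $x$ and vanish elsewhere. "Largest" always refers to absolute value, with ties broken arbitrarily.

**Theorem 1.1 (Noiseless recovery)** *If $\delta=\delta_{2s}<1/\sqrt2$, then every solution $x^\star$ of* (1) *satisfies*

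$$\|x^\star-x\|_1\le\Big(2+\frac{4\delta}{1-\sqrt2\,\delta}\Big)\|x-x_s\|_1\tag{3}$$

*and*

$$\|x^\star-x\|_2\le\frac{2}{1-\sqrt2\,\delta}\;s^{-1/2}\|x-x_s\|_1.\tag{4}$$

*Thus $x^\star=x$ whenever $x$ is $s$-sparse.*

For noisy data $y=\Phi x+z$, one relaxes the constraint and solves

$$\min_{\tilde x\in\mathbb R^n}\|\tilde x\|_1\qquad\text{subject to}\qquad\|y-\Phi\tilde x\|_2\le\varepsilon.\tag{5}$$

**Theorem 1.2 (Noisy recovery)** *If $\delta=\delta_{2s}<1/\sqrt2$ and $\|z\|_2\le\varepsilon$, then every solution $x^\star$ of* (5) *satisfies*

$$\|x^\star-x\|_2\le\frac{2}{1-\sqrt2\,\delta}\;s^{-1/2}\|x-x_s\|_1+\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\;\varepsilon.\tag{6}$$

These statements contain Theorems 1.1 and 1.2 of Candès [5], constants included. He assumes $\delta<\sqrt2-1$, and his coefficients for the approximation terms and the noise term are, respectively,

$$C_0=2+\frac{4\sqrt2\,\delta}{1-(1+\sqrt2)\delta},\qquad C_1=\frac{4\sqrt{1+\delta}}{1-(1+\sqrt2)\delta}.$$

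Since $2/(1-\sqrt2\delta)=2+2\sqrt2\delta/(1-\sqrt2\delta)$, a comparison of numerators and denominators shows that ours are never larger. At $\delta=0.2$, the coefficients in (6) are below $2.8$ and $4.4$, against $4.2$ and $8.5$ in [5].

The contribution of this note is the proof. The threshold $1/\sqrt2$ and the noise coefficient in (6) are due to Cai and Zhang [4], and Davies and Gribonval [8] showed that no larger threshold works for all $s$. Bounds in $\ell_1$ on this range appear in [11].

The earlier proofs of Candès's theorem that we know all decompose the tail of the error $h=x^\star-x$, in one of two ways. The first, from [6], sorts the tail into blocks, compares each block with its predecessor, and sums the cross terms. Its shortest version, still used in textbooks [10, Theorem 6.9], [2, Section 15.3], needs $\delta_{2s}<1/3$, and further estimates are added to reach $\sqrt2-1$ [5], $0.465$ [9] or $4/\sqrt{41}$ [1]. The second writes the tail as a convex combination of sparse vectors, constructed by induction on the size of the support [4, 12]. Once this is available, Xu and Xu [12] obtain exact recovery in a few lines, under a condition implied by $\delta_{2s}<1/2$. Cai and Zhang reach $1/\sqrt2$ by inserting the combination into a quadratic identity with tuned parameters.

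Our proof needs neither decomposition. Let $h_T$ consist of the $s$ largest entries of $h$. The tail has to be controlled only in its inner product with the one vector $g=(I-\Phi^*\Phi)h_T$. We therefore choose a second set of $s$ indices from the largest entries of $g$, *rather than those of $h$*. A one-line inequality, (9) below, then replaces $h$ by a $2s$-sparse vector, to which (2) applies directly.

The individual ingredients have precedents. Inequality (9) is the classical duality for the sum of the $s$ largest entries [3, Chapter IV], and is the dual form of the convex decomposition in [4, 12]. Reading (2) as a bound on submatrices of $I-\Phi^*\Phi$ is customary for thresholding algorithms [10, Chapter 6]. An exceptional set of large correlations appears in the dual certificate of [7], and diagonal and cross terms are estimated jointly in [1]. The constraints (10) on the error are standard [5, 6].

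## 2. Proofs

We write $\delta=\delta_{2s}$, and $v_T$ for the vector obtained from $v$ by zeroing its entries outside $T$.

**Lemma 2.1** *Let $h\in\mathbb R^n$, let $T$ be a set of $s$ indices, and suppose that*

$$\|h_{T^c}\|_\infty\le\lambda,\qquad\|h_{T^c}\|_1\le s\lambda.\tag{7}$$

*Then*

$$\|h_T\|_2\le\delta\sqrt{\|h_T\|_2^2+s\lambda^2}+\sqrt{1+\delta}\,\|\Phi h\|_2.\tag{8}$$

**Proof.** Put $g=(I-\Phi^*\Phi)h_T$. Let $S\subseteq T^c$ index the $s$ largest entries of $g$ outside $T$, and let $t=\min_{i\in S}|g_i|$. (If $|T^c|<s$, take $S=T^c$ and $t=0$.) Since $|g_i|\ge t$ on $S$ and $|g_i|\le t$ on the rest of $T^c$,

$$\langle g,h_{T^c}\rangle\le\sum_{i\in S}(|g_i|-t)|h_i|+t\|h_{T^c}\|_1\le\lambda\sum_{i\in S}(|g_i|-t)+ts\lambda=\lambda\|g_S\|_1.\tag{9}$$

Equivalently, $\langle g,h\rangle\le\langle g,w\rangle$ for $w=h_T+\lambda\operatorname{sgn}(g_S)$, where $\operatorname{sgn}0=0$.

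Both $h_T$ and $w$ are supported on $T\cup S$, which has at most $2s$ elements. By (2), the principal submatrix of the symmetric matrix $I-\Phi^*\Phi$ on this set has its eigenvalues in $[-\delta,\delta]$, so its norm is at most $\delta$. Hence

$$\|h_T\|_2^2-\langle\Phi h_T,\Phi h\rangle=\langle g,h\rangle\le\langle g,w\rangle\le\delta\,\|h_T\|_2\,\|w\|_2.$$

Here $\|w\|_2^2\le\|h_T\|_2^2+s\lambda^2$ and $\langle\Phi h_T,\Phi h\rangle\le\sqrt{1+\delta}\,\|h_T\|_2\|\Phi h\|_2$. Dividing by $\|h_T\|_2$ gives (8), which is trivial if $h_T=0$. □

**Proof of Theorem 1.2.** Let $h=x^\star-x$, let $T$ index its $s$ largest entries, and set

$$a=\|h_T\|_2,\qquad e=s^{-1/2}\|x-x_s\|_1.$$

We first check that

$$\|\Phi h\|_2\le2\varepsilon,\qquad\|h_{T^c}\|_1\le\|h_T\|_1+2\sqrt s\,e.\tag{10}$$

The first inequality holds because $\Phi x$ and $\Phi x^\star$ both lie within $\varepsilon$ of $y$. For the second, let $T_0$ index the $s$ largest entries of $x$. As $x$ is feasible and $x^\star$ is optimal,

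$$0\ge\|x+h\|_1-\|x\|_1\ge-\|h_{T_0}\|_1+\|h_{T_0^c}\|_1-2\|x_{T_0^c}\|_1.$$

This is the desired inequality with $T_0$ in place of $T$. It passes to $T$ because $\|h_T\|_1\ge\|h_{T_0}\|_1$ and $\|h_{T^c}\|_1\le\|h_{T_0^c}\|_1$.

Now $\|h_T\|_1\le\sqrt s\,a$, and $\|h_{T^c}\|_\infty\le a/\sqrt s$ by the choice of $T$. In view of (10), condition (7) holds with $\lambda=(a+2e)/\sqrt s$. In particular $\|h_{T^c}\|_2^2\le\|h_{T^c}\|_\infty\|h_{T^c}\|_1\le s\lambda^2$, so

$$\|h\|_2\le\sqrt{a^2+s\lambda^2}=\sqrt{a^2+(a+2e)^2}\le\sqrt2\,a+2e.\tag{11}$$

The same square root appears in Lemma 2.1, which therefore gives $a\le\delta(\sqrt2\,a+2e)+2\sqrt{1+\delta}\,\varepsilon$. Since $\sqrt2\,\delta<1$, this means

$$a\le\frac{2\delta e+2\sqrt{1+\delta}\,\varepsilon}{1-\sqrt2\,\delta}.\tag{12}$$

Substituting (12) into (11) yields (6). □

**Proof of Theorem 1.1.** Take $\varepsilon=0$ above. Then (6) becomes (4), while (10) and (12) give

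$$\|h\|_1\le2\|h_T\|_1+2\sqrt s\,e\le2\sqrt s\,(a+e)\le\Big(2+\frac{4\delta}{1-\sqrt2\,\delta}\Big)\sqrt s\,e,$$

which is (3). □

## References

[1] J. Andersson and J.-O. Strömberg. On the theorem of uniform recovery of random sampling matrices. arXiv:1206.5986.

[2] A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science.* arXiv:2607.11938.

[3] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[4] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory*, 60(1):122–132, 2014.

[5] E. J. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Math. Acad. Sci. Paris*, 346:589–592, 2008.

[6] E. J. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59(8):1207–1223, 2006.

[7] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51(12):4203–4215, 2005.

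[8] M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inform. Theory*, 55(5):2203–2214, 2009.

[9] S. Foucart. A note on guaranteed sparse recovery via $\ell_1$-minimization. *Appl. Comput. Harmon. Anal.*, 29(1):97–103, 2010.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[11] S. Ranjan and M. Vidyasagar. Tight performance bounds for compressed sensing with conventional and group sparsity. arXiv:1606.05889.

[12] G. Xu and Z. Xu. On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. arXiv:1305.6021.
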